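# Continuous Time Bandits With Sampling Costs and an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the continuous time multi-arm bandit problem (CTMAB) of Vaze and Hanawal, where the learner decides when to sample and pays a cost inversely proportional to the time between samples. Their algorithms need the horizon $T$, and they leave the case of an unknown horizon open. We show that not knowing $T$ has an unbounded price, and we find this price with exact constants. For a single Bernoulli arm, the minimax regret is $\frac12\ln T-\ln\ln T+O(1)$ when $T$ is known. The best guarantee without $T$ is larger by $(1+o(1))\sqrt{2\ln\ln T}$. With $K$ arms and any $c\in(0,1)$, an algorithm that knows $T$ can earn a fraction $c$ of the oracle payoff, less an additive term independent of $T$. Without $T$ this is impossible for every $c$. The best additive guarantee is then $(\kappa(c)+o(1))K\sqrt{\ln T}$, where $\kappa(c)^2=\frac12\int_0^c\ln^2(1-v)\,dv$. The lower bounds cover all randomized algorithms, and their constants come from Hardy's inequality.

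## 1 Introduction

In the discrete-time multi-arm bandit problem, a learner gains little from knowing the horizon. For example, the algorithm Exp3.1 [2] does not use it. Yet for every $c<1$ it earns a fraction $c$ of the best arm's reward, less a constant that depends only on $c$ and the number of arms $K$.

In the CTMAB of Vaze and Hanawal [1], the learner also chooses the sampling times. A sample taken $\Delta$ time units after the previous one costs $1/\Delta$. If the best arm has mean $\mu$, the oracle samples it at frequency $\mu/2$ and earns $\mu^2T/4$ by time $T$. The learner must estimate this frequency, so even one arm poses a learning problem. The algorithms of [1] use $T$, and Appendix A of [1] names the removal of this assumption as a challenge.

We show that there is a real obstruction, and that it lies in the time before the first nonzero reward. Consider a platform whose agents have failed at every job so far. If it keeps assigning jobs quickly, it wastes money when the agents are useless. If it slows down, it is late in discovering a small but profitable success rate. A known horizon tells the platform which success rates are worth looking for. Without the horizon it must look at every scale in turn, and the costs add up.

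**Our contributions are as follows.** We call an algorithm *horizon-free* if it does not use $T$.

1. For a single arm, we find the minimax regret up to an additive constant: it is $\frac12\ln T-\ln\ln T+O(1)$. Every horizon-free algorithm exceeds this by $(1-o(1))\sqrt{2\ln\ln T}$ at arbitrarily large horizons. We give one that never exceeds it by more than $\sqrt{2\ln\ln T}+O(1)$.

2. For $K$ arms, we measure how far an algorithm can fall below a fraction $c$ of the oracle payoff. With a known horizon, this shortfall can be kept bounded. Every horizon-free algorithm has shortfall at least $(\kappa(c)-o(1))K\sqrt{\ln T}$ at arbitrarily large horizons, and we attain this constant. We also give a horizon-free algorithm whose regret bound improves on the known-horizon bound of [1]. The bound contains a term $K\sqrt{2\ln(1/\mu)}$, and we prove that its coefficient cannot be lowered.

### 1.1 Related Works

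**Sampling costs:** The closest work is [1]. It proves regret $O(\ln^2T/\mu)$ for one arm, and $O(K\mu\ln T/\delta^2+K^2\ln^2T/\mu)$ for $K$ arms with smallest gap $\delta$. Remark 1 discusses its lower bounds. We know of no later published improvement for this model. In [3] the time between plays is exogenous, and in [4] observations have a fixed price.

**Unknown horizon:** For prediction with experts, an unknown horizon changes the minimax regret by a constant factor [5, 6]. For log-loss prediction in the multinomial model, Watanabe and Roos [7] show that no horizon-independent strategy is asymptotically minimax, while a Dirichlet prior tuned to the horizon is. Their separation is the closest in spirit to our first result. Corenflos [8] finds a $\ln\ln T$ price of anytime validity for e-processes, and Li [9] studies improving bandits with unknown scale and horizon. None of these models has a cost of sampling frequency.

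**Sequential estimation:** Takimoto and Warmuth [10] obtain a minimax regret proportional to $\ln T-\ln\ln T$ for Gaussian density estimation with a known horizon. Summing posterior risks to get a logarithmic lower bound is classical [11]. The analysis of the add-one estimator under chi-squared loss is also known [12]. Guo, Wu and Yiu [13] study when to abandon a search for a first success when attempts have a fixed cost.

**Tools:** After the first success, our multi-arm algorithm uses standard ingredients: upper confidence bounds [14], square-root concentration [15], and restarts with a repeatedly squared parameter [16]. The new part is the analysis of the time before that success, which uses Hardy's inequality [17].

## 2 The Model

There are $K$ arms with independent Bernoulli rewards of means $\mu[1],\dots,\mu[K]\in[0,1]$. Write $\mu=\max_k\mu[k]$ and $\delta_k=\mu-\mu[k]$.

After $n-1$ samples, the algorithm uses its past rewards and a private random seed to choose an arm $k_n$ and a gap $\Delta_n\in(0,\infty]$. At time $t_n=t_{n-1}+\Delta_n$, where $t_0=0$, it receives the reward $X_n$ and pays $\lambda/\Delta_n$. Only the ratio $T/\lambda$ matters [1], so we set $\lambda=1$. We assume $t_n\to\infty$, since infinitely many samples in finite time have infinite cost. Throughout, $T\ge3$, $x\wedge y=\min(x,y)$, and $\ln_+x=\max(0,\ln x)$.

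Let $N(t)$ be the number of samples in $[0,t]$, and let $N=N(T)$. As in [1], the payoff, the oracle payoff and the **regret** are

$$P(T)=\mathbb E\sum_{n\le N}\Big(\mu[k_n]-\frac1{\Delta_n}\Big),\qquad P^\star(T)=\frac{\mu^2T}4,\qquad \mathcal R(T)=P^\star(T)-P(T).$$

For $c\in(0,1)$, the **shortfall** is

$$F(c,T)=\sup_{\mu[1],\dots,\mu[K]}\big\{cP^\star(T)-P(T)\big\}=\sup_{\mu[1],\dots,\mu[K]}\big\{\mathcal R(T)-(1-c)P^\star(T)\big\}.$$

Define

$$\ell(x)=\frac{\mu^2x}4-\mu+\frac1x,\qquad\text{so that}\qquad \ell(2/r)=\frac{(r-\mu)^2}{2r}\ge0 .$$

Then the regret is the expectation of a sum of nonnegative terms:

$$\mathcal R(T)=\mathbb E\Big[\sum_{n\le N}\big(\ell(\Delta_n)+\delta_{k_n}\big)+\frac{\mu^2}4(T-t_N)\Big].\tag{1}$$

By (1) and Fatou's lemma, the regret is lower semicontinuous in the means. Restricting to distinct means below $1$, as [1] does, therefore changes none of our suprema.

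A *success* is a reward equal to $1$. Let $\tau$ be the index of the first success and $\sigma=t_\tau$ its time. Both are infinite if there is no success. Define the **start-up loss** and the regret after the first success by

$$Q(T)=\mathbb E\Big[\frac{\mu^2}4(\sigma\wedge T)+\sum_{n\le\tau\wedge N}\frac1{\Delta_n}\Big],$$

$$\mathcal R^+(T)=\mathbb E\Big[\mathbf 1\{\sigma\le T\}\Big(\sum_{\tau<n\le N}\big(\ell(\Delta_n)+\delta_{k_n}\big)+\frac{\mu^2}4(T-t_N)\Big)\Big]\ge 0 .$$

We call the two terms of $Q$ the *waiting loss* and the *sampling cost*.

**Proposition 1.** $\mathcal R(T)=Q(T)+\mathcal R^+(T)-\mathbb P(\sigma\le T)$.

**Proof:** The arm $k_n$ and the event $\{n\le\tau\wedge N\}$ are determined before $X_n$ is drawn. Hence $\mathbb E\sum_{n\le\tau\wedge N}\mu[k_n]=\mathbb E\sum_{n\le\tau\wedge N}X_n=\mathbb P(\sigma\le T)$. Now split (1) at time $\sigma\wedge T$. ∎

## 3 CTMAB with A Single Arm

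In this section $K=1$ and $S_n=X_1+\dots+X_n$. Write

$$\Psi(T)=\tfrac12\ln T-\ln\ln T .$$

### 3.1 Algorithm SE-SAB

The input of the search-and-exploit algorithm is a deterministic schedule $d_1,d_2,\dots$. The **search period** uses the gaps $\Delta_n=d_n$ and ends at the first success. The **exploit period** then uses

$$\Delta_{n+1}=\frac2{r_n},\qquad r_n=\frac{S_n+1}{n+1}.$$

Only the schedule depends on whether $T$ is known.

**Theorem 2.**

(a) With $d_n=2n+\ln T$, SE-SAB satisfies $\sup_\mu\mathcal R(T)\le\Psi(T)+O(1)$.

(b) With $d_n=n\sqrt{8(1+\ln n)}$, SE-SAB is horizon-free. For all $T$ and all $\mu>0$,
$$\mathcal R(T)\le\frac{1-\mu}2\ln(1+\mu^2T)+\sqrt{2\ln(1/\mu)}+6.\tag{2}$$
Moreover, $\sup_\mu\mathcal R(T)\le\Psi(T)+\sqrt{2\ln\ln T}+O(1)$.

The first term of (2) is largest when $\mu$ is of order $1/\ln T$. This explains both iterated logarithms. The proofs of all theorems are in the appendices.

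### 3.2 Lower Bound

**Theorem 3.**

(a) Every algorithm, even one that knows $T$, has $\sup_\mu\mathcal R(T)\ge\Psi(T)-O(1)$, with a universal constant.

(b) Every horizon-free algorithm has
$$\limsup_{T\to\infty}\frac{\sup_\mu\mathcal R(T)-\Psi(T)}{\sqrt{2\ln\ln T}}\ge1 .$$

The proof puts a Beta prior on means of order $1/\ln T$. Under this prior, an algorithm with small regret already has $\mathcal R^+\ge\Psi(T)-O(1)$ on average. By Proposition 1, the start-up loss comes on top of this. We show that a horizon-free algorithm has start-up loss nearly $\sqrt{2\ln(1/\mu)}$ at arbitrarily small $\mu$, and we concentrate the prior near such a $\mu$.

## 4 CTMAB with Multiple Arms

Define

$$G(z)=\frac12\int_0^zv^2e^{-v}\,dv,\qquad \kappa(c)^2=G\Big(\ln\frac1{1-c}\Big)=\frac12\int_0^c\ln^2(1-v)\,dv .$$

The function $\kappa$ increases from $0$ to $1$. For example, $\kappa(0.5)\approx0.18$, $\kappa(0.9)\approx0.64$ and $\kappa(0.99)\approx0.92$. The results of this section hold for all $K\ge1$.

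### 4.1 Upper Bound - Algorithm SE-MAB

The **search period** samples the arms in round-robin order with gaps $d_n$ until the first success. Let $s=\lceil\tau/K\rceil$ be the number of rounds begun.

The **exploit period** runs in phases $j=0,1,\dots$. Phase $j$ has length $A_js^2$ and parameters

$$A_j=(2K)^{2^j},\qquad B_j=\min(1,A_j/s),\qquad w_j=1+\sqrt{7\ln A_j}.$$

An arm with $i$ samples and $S$ successes in the current phase has index $(\sqrt S+w_j)^2/i$, which is infinite if $i=0$. The algorithm picks an arm with the largest index $I$ and sets $r=\min(B_j,I)$. It waits $2/r$ and samples that arm, unless the phase ends first. The first wait is counted from the start of the phase.

The horizon-free schedules that we use have the form

$$d_n=a\,n\sqrt{1+\ln n},\qquad a>0.\tag{3}$$

**Theorem 4.** Let $c\in(0,1)$ and $L=\ln(2K+\mu^2T)$. SE-MAB satisfies the following.

(a) With the known-horizon schedule $d_n=\sqrt{T/K}$,
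$$F(c,T)=O\Big(\frac K{1-c}\ln^2\frac{2K}{1-c}\Big).$$

(b) With schedule (3) and $a=\sqrt8/(K\kappa(c))$,
$$\limsup_{T\to\infty}\frac{F(c,T)}{\sqrt{\ln T}}\le K\kappa(c).$$

(c) With schedule (3) and $a=\sqrt8/K$, for all $T$ and all instances with $\mu>0$,
$$\mathcal R(T)\le K\sqrt{2\ln(1/\mu)}+O\Big(KL^2+\min\Big\{L\sum_{k:\delta_k>0}\frac\mu{\delta_k},\ \mu\sqrt{KTL}\Big\}\Big).$$

**Remark 1.** Lower bounds $\Omega(1/\mu)$ and $\Omega(K\mu/\delta^2)$ are stated in [1], the first for algorithms based on unbiased estimates. Neither holds with a universal constant for general algorithms. Indeed, fix the ratios of the means, take $T=\mu^{-4}$, and let $\mu\to0$. Then (2) and Theorem 4(c) give regret $O(\ln^2(1/\mu))$. The single-arm argument in [1] bounds the divergence between Bernoulli means $x$ and $x+\beta$ by $O(\beta^2)$, which fails for small $x$. We do not use either bound.

### 4.2 Lower Bound

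**Theorem 5.** Fix $K\ge1$ and $c\in(0,1)$. Every horizon-free algorithm satisfies the following.

(a) $\displaystyle\limsup_{T\to\infty}\frac{F(c,T)}{\sqrt{\ln T}}\ge K\kappa(c)$.

(b) As $\bar T\to\infty$, uniformly over algorithms,
$$\sup_{\bar T^{1/9}\le T\le\bar T}F(c,T)\ge\Big(\frac16-o(1)\Big)K\kappa(c)\sqrt{\ln\bar T}.$$

(c) Suppose that $\mathcal R(T)\le\gamma\sqrt{2\ln(1/\mu)}+\Phi(\mu^2T)$ for all $T$ and all instances with $\mu>0$, where $\Phi(x)=o(x)$ as $x\to\infty$. Then $\gamma\ge K$.

Parts (a) and (c) match Theorem 4(b) and (c) exactly. Part (b) shows that the obstruction remains even if $\ln T$ is known to within a factor of $9$.

The idea is to watch the algorithm while all its rewards are zero. Suppose it spends about $y\sqrt{\ln T}$ on sampling by time $T$. Hardy's inequality then limits how many samples it has taken at a typical earlier time. At some such time, a single good arm causes a waiting loss that exceeds the allowance $(1-c)P^\star$ by about $\frac{K^2\kappa(c)^2}{4y}\sqrt{\ln T}$. The sampling cost is paid on that same instance, and

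$$y+\frac{K^2\kappa(c)^2}{4y}\ge K\kappa(c).$$

## 5 Conclusions

In the CTMAB, knowledge of the horizon has a value that no algorithm can recover, and this value can be computed exactly. It is needed only before the first success: our algorithms with and without $T$ follow the same rule from then on. Our results concern Bernoulli rewards and the cost $1/\Delta$. We leave open which other convex sampling costs make the price of an unknown horizon unbounded.

## A Preliminaries

We use two classical inequalities. Hardy's inequality [17, Theorem 327] states that, for measurable $f\ge0$,

$$\int_0^\infty\Big(\frac1t\int_0^tf\Big)^2dt\le4\int_0^\infty f^2.\tag{4}$$

Okamoto's inequality [15] states that, for $S\sim\mathrm{Bin}(i,p)$ and $x>0$,

$$\mathbb P\big(|\sqrt S-\sqrt{ip}|\ge x\big)\le2e^{-x^2}.\tag{5}$$

Write $q=1-\mu$. For $\mu>0$, let $\tau'$ be the position of the first success in the reward sequence of a fixed best arm. It is geometric with mean $1/\mu$, and a round-robin search has $\tau\le K\tau'$.

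**Lemma 6.** Consider a round-robin search with schedule (3), and let $\Lambda=\big(1+\ln(1+\sqrt{2T/a})\big)^{1/2}$.

(i) If $\mu>0$, then $Q(T)\le\big(\frac2a+\frac{aK^2}4\big)\sqrt{1+\ln(2K/\mu)}$.

(ii) For every $z\in(0,\infty]$, $\ Q(T)\le e^{-z}P^\star(T)+\big(\frac2a+\frac{aK^2G(z)}4+aK^2\mu\big)\Lambda$.

**Proof:** Comparison with an integral gives
$$\sum_{n\le m}\frac1{d_n}\le\frac2a\sqrt{1+\ln m}.\tag{6}$$

(i) The function $\sqrt{1+\ln x}$ is concave on $[1,\infty)$, and $\mathbb E\tau\le K/\mu$. By (6), the sampling cost is at most $\frac2a\sqrt{1+\ln(K/\mu)}$.

Round $i$ lasts at most $Kd_{Ki}$ and is reached with probability at most $q^{i-1}$. So the waiting loss is at most
$$\frac{aK^2}4\sum_{i\ge1}\mu^2iq^{i-1}\sqrt{1+\ln(Ki)}.$$
The weights $\mu^2iq^{i-1}$ form a probability distribution with mean at most $2/\mu$. Jensen's inequality gives (i).

(ii) Let $m$ be the first index with $d_1+\dots+d_m>T$. Since $d_n\ge an$, we have $m\le1+\sqrt{2T/a}$. By (6), the sampling cost is at most $2\Lambda/a$. This settles the case $\mu=0$.

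For $n\le m$ we have $d_n\le a\Lambda n$, so $\sigma\wedge T\le a\Lambda K^2(\tau'+1)^2/2$. Also, $\tau'$ is stochastically at most $1+Y/\mu$, where $Y$ is a standard exponential variable. The waiting loss is therefore at most
$$\mathbb E\min\Big\{P^\star(T),\frac{a\Lambda K^2}8(Y+2\mu)^2\Big\}\le e^{-z}P^\star(T)+\frac{a\Lambda K^2}8\big(2G(z)+8\mu\big).$$
Here we used the first entry of the minimum when $Y>z$ and the second when $Y\le z$. ∎

## B Proof of Theorem 2

**Lemma 7.** If $d_n\ge2n$ for all $n$, then SE-SAB has $\mathcal R^+(T)\le\frac q2\ln(1+\mu^2T)+4$.

**Proof:** We may assume $\mu>0$. Since $\mu^2(T-t_N)/4\le\ell(\Delta_{N+1})+1$,
$$\mathcal R^+(T)\le1+\sum_{n\ge1}\mathbb E\big[\ell(2/r_n);\,S_n\ge1,\ t_n\le T\big].\tag{7}$$
We split the sum at $m=\lceil\mu T+\sqrt T\rceil$.

*Terms with $n\le m$.* The binomial law gives $\mathbb E[1/r_n]=(1-q^{n+1})/\mu$ and $\mathbb Er_n=\mu+q/(n+1)$. Hence $\mathbb E\ell(2/r_n)\le\frac q{2(n+1)}$. The event $S_n=0$ has probability $q^n$, and on it $\ell(2/r_n)\ge\frac1{2(n+1)}-\mu$. Subtracting,
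$$\mathbb E[\ell(2/r_n);S_n\ge1]\le\frac q2\cdot\frac{1-q^{n-1}}{n+1}+\mu q^n\le\frac q2\min\Big(\mu,\frac1n\Big)+\mu q^n .$$
These terms sum to at most $\frac q2(1+\ln_+(\mu m))+1$. As $\mu m\le\frac32(1+\mu^2T)$, this is at most $\frac q2\ln(1+\mu^2T)+2$.

*Terms with $n>m$.* For $j\le n$ we have $\Delta_j\ge2j/(S_n+1)$, so $t_n\ge n/r_n$. On $\{t_n\le T\}$ this gives $\ell(2/r_n)\le T(r_n-\mu)^2/(2n)$. Since $\mathbb E(r_n-\mu)^2\le\mu/n+1/n^2$, these terms sum to at most
$$\frac T2\Big(\frac\mu m+\frac1{2m^2}\Big)\le\frac34 .$$
Substituting both bounds in (7) proves the lemma. ∎

Both schedules in Theorem 2 satisfy $d_n\ge2n$. Put $v=\mu\ln T$. If $\mu\le T^{-1/2}$, Lemma 7 gives $\mathcal R^+(T)=O(1)$. If $\mu>T^{-1/2}$, it gives
$$\mathcal R^+(T)\le\frac{1-\mu}2(\ln T+2\ln\mu)+O(1)\le\Psi(T)+\ln v-\frac v2+O(1).\tag{8}$$

**Part (a).** The waiting loss is at most $\frac{\mu^2}4\sum_nq^{n-1}d_n\le\frac12+\frac v4$. The search takes at most $\tau\wedge\sqrt T$ samples by time $T$, and its first $i$ samples cost at most $\frac12\ln(1+2i/\ln T)$. By Jensen's inequality,
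$$Q(T)\le\frac12+\frac v4+\frac12\ln\Big(1+\frac{2\min(1/\mu,\sqrt T)}{\ln T}\Big).$$
For $\mu\le T^{-1/2}$, the regret is thus at most $\frac14\ln T+O(1)\le\Psi(T)+O(1)$. For larger $\mu$, add (8) and note that $\ln v-v/4+\frac12\ln(1+2/v)$ is bounded above on $(0,\infty)$.

**Part (b).** Lemma 6(i) with $K=1$ and $a=\sqrt8$ gives $Q(T)\le\sqrt{2\ln(1/\mu)}+2$. Together with Lemma 7, this proves (2).

For $\mu\le T^{-1/2}$, Lemma 6(ii) with $z=\infty$ shows that the regret is $O(\sqrt{\ln T})$, which is at most $\Psi(T)+O(1)$. For larger $\mu$, use (8) and
$$\sqrt{2\ln(1/\mu)}\le\sqrt{2\ln\ln T}+\sqrt{2|\ln v|}.$$
The function $\ln v-v/2+\sqrt{2|\ln v|}$ is bounded above, which completes the proof. ∎

## C Preliminaries to prove Theorems 3 and 5

Fix a horizon-free algorithm with $K\ge1$ arms. Its *null run* is the run in which every reward is zero. Let $\Delta_n^0$, $t_n^0$ and $N^0(t)$ be the gaps, times and sample counts of this run. They depend only on the seed. Define

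$$W(\mu,T)=\frac{\mu^2}4\int_0^T\mathbb E(1-\mu)^{N^0(t)/K}\,dt,\qquad V(\mu,T)=\mathbb E\sum_{n\le N^0(T)}\frac{(1-\mu)^{(n-1)/K}}{\Delta_n^0},$$

and let $D=W+V$.

**Lemma 8.** Give a uniformly random arm mean $\mu$, and give the other arms mean $0$. The average of $Q(T)$ is at least $D(\mu,T)$. In particular, one of these $K$ instances has $\mathcal R(T)\ge D(\mu,T)-1$.

**Proof:** Condition on the seed. The algorithm follows its null run up to the first success. Suppose that $n_k$ of the first $n$ samples of the null run go to arm $k$. By convexity, these $n$ samples all fail with probability
$$\frac1K\sum_k(1-\mu)^{n_k}\ge(1-\mu)^{n/K}.$$
Now $\sigma>t$ exactly when the first $N^0(t)$ samples fail. The cost $1/\Delta_n^0$ is counted in $Q(T)$ exactly when $t_n^0\le T$ and the first $n-1$ samples fail. This proves the first claim. The second follows from Proposition 1. ∎

We measure the algorithm's spending by the truncated cost

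$$H(T)=\mathbb E\sum_{n\le N^0(T)\wedge m(T)}\frac1{\Delta_n^0},\qquad m(T)=\Big\lfloor\frac{\sqrt T}{\ln T}\Big\rfloor .$$

The next lemma shows that low spending forces a large waiting loss at some earlier horizon.

**Lemma 9.** Fix $z>0$, $y>0$ and $\epsilon\in(0,\frac12)$, and let
$$\mu_T=\frac{Kz(\ln T)^{1/4}}{\sqrt{2yT}}.$$
If $U$ is large and $H(e^{U^2})\le(1-2\epsilon)yU$, then some $T$ with $\sqrt{\ln T}\in[\epsilon U,(1-\epsilon)U]$ satisfies
$$W(\mu_T,T)\ge e^{-z}\frac{\mu_T^2T}4+\Big(\frac{K^2G(z)}{4y}-o(1)\Big)\sqrt{\ln T}.$$
Here $o(1)\to0$ as $U\to\infty$, uniformly over algorithms.

**Proof:** Let $\bar T=e^{U^2}$, $m=m(\bar T)$ and $g(t)=\mathbb E[N^0(t)\wedge m]$.

*Step 1: Hardy's inequality.* Let $f=1/\Delta_n^0$ on $(t_{n-1}^0,t_n^0]$ for each $n\le N^0(\bar T)\wedge m$, and let $f=0$ elsewhere. Then $\int_0^tf\ge N^0(t)\wedge m$ for $t\le\bar T$, and $\mathbb E\int f^2=H(\bar T)$. Apply (4) for each seed and use Jensen's inequality to get
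$$\int_0^{\bar T}\frac{g(t)^2}{t^2}\,dt\le4H(\bar T)\le4(1-2\epsilon)yU.\tag{9}$$

*Step 2: a random horizon.* Let $u$ be uniform on $[\epsilon U,(1-\epsilon)U]$, and set $T=e^{u^2}$. Fix $x\in(0,1]$. The substitution $t=xe^{u^2}$ has $dt/t=2u\,du$, so (9) gives
$$\mathbb E_u\Big[\frac{u\,g(xT)^2}T\Big]\le\frac x{2(1-2\epsilon)U}\int_0^{\bar T}\frac{g(t)^2}{t^2}\,dt\le2xy .$$
Put $\nu_T=-\frac1K\ln(1-\mu_T)$. Uniformly over the range of $u$, we have $\nu_T=(1+o(1))\,z\sqrt{u/(2yT)}$. By the Cauchy–Schwarz inequality,
$$\mathbb E_u[\nu_T\,g(xT)]\le(1+o(1))\,z\sqrt x .\tag{10}$$

*Step 3: the probability of no success.* We have $m\sim e^{U^2/2}/U^2$, while $\sqrt T\le e^{(1-\epsilon)^2U^2/2}$. So $\nu_Tm\to\infty$ uniformly in $u$. For all $n\ge 0$,
$$e^{-\nu_Tn}\ge e^{-\nu_T(n\wedge m)}-e^{-\nu_Tm}.$$
Apply this with $n=N^0(xT)$. Jensen's inequality over both $u$ and the seed, together with (10), gives
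$$\mathbb E_u\mathbb E\,e^{-\nu_TN^0(xT)}\ge e^{-z\sqrt x}-o(1),$$
uniformly in $x\in(0,1]$.

*Step 4: integration.* We have $\mu_T^2T/4=K^2z^2u/(8y)$ and
$$W(\mu_T,T)=\frac{\mu_T^2T}4\int_0^1\mathbb E\,e^{-\nu_TN^0(xT)}\,dx.$$
Therefore
$$\mathbb E_u\Big[\frac{W(\mu_T,T)-e^{-z}\mu_T^2T/4}u\Big]\ge\frac{K^2z^2}{8y}\int_0^1\big(e^{-z\sqrt x}-e^{-z}\big)dx-o(1).$$
Substituting $v=z\sqrt x$ and integrating by parts,
$$z^2\int_0^1\big(e^{-z\sqrt x}-e^{-z}\big)dx=\int_0^z2v(e^{-v}-e^{-z})\,dv=2G(z).$$
Some value of $u$ does at least as well as the average, which proves the lemma. ∎

We now charge the waiting loss and the sampling cost to the same mean and horizon.

**Lemma 10.** Let $z>0$ and $\gamma<K\sqrt{G(z)}$. There are a constant $\theta>0$ and arbitrarily large $T$ such that $\mu_T=\theta(\ln T)^{1/4}/\sqrt T$ satisfies
$$D(\mu_T,T)\ge e^{-z}\frac{\mu_T^2T}4+\gamma\sqrt{\ln T}.$$

**Proof:** Let $y_0=\liminf_{T\to\infty}H(T)/\sqrt{\ln T}\in[0,\infty]$. For any fixed $\theta$ we have $\mu_Tm(T)\to0$. Hence
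$$V(\mu_T,T)\ge(1-\mu_T)^{m(T)}H(T)=(1-o(1))H(T).\tag{11}$$
If $y_0=\infty$, then $\theta=1$ works, because $\mu_T^2T=\sqrt{\ln T}$.

Otherwise, choose $y>y_0$ with $y-y_0<K\sqrt{G(z)}-\gamma$. Then choose $\epsilon\in(0,\frac12)$ with $(1-2\epsilon)y>y_0$, and set $\theta=Kz/\sqrt{2y}$. The hypothesis of Lemma 9 holds for arbitrarily large $U$, and the horizons that the lemma supplies tend to infinity. Along them, (11) and the definition of $y_0$ give
$$\frac{D(\mu_T,T)-e^{-z}\mu_T^2T/4}{\sqrt{\ln T}}\ge y_0+\frac{K^2G(z)}{4y}-o(1)\ge K\sqrt{G(z)}-(y-y_0)-o(1).$$
The right side eventually exceeds $\gamma$. ∎

## D Proof of Theorem 3

**Lemma 11.** Let $K=1$, $\alpha\ge2$ and $b=\ln T$, and let $\pi$ be the $\mathrm{Beta}(\alpha,b)$ distribution. Any algorithm with $\sup_\mu\mathcal R(T)\le\ln T$ satisfies
$$\sup_\mu\mathcal R(T)\ge\Psi(T)+\mathbb E_{\mu\sim\pi}Q(T)-C_\alpha,$$
where $C_\alpha$ depends only on $\alpha$.

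**Proof:** By Proposition 1, it suffices to show that $\mathbb E_\pi\mathcal R^+(T)\ge\Psi(T)-O_\alpha(1)$. Draw $\mu\sim\pi$, and then draw the whole sequence $X_1,X_2,\dots$. Probabilities below include the draw of $\mu$. We will repeatedly use
$$\mathbb E[1/\mu]=1+\frac b{\alpha-1}\le b+1 .$$

*The loss of one sample.* Let $\mathcal F_n$ be generated by the seed and $X_1,\dots,X_n$. Both $\Delta_{n+1}$ and the event $\{N>n\}$ are $\mathcal F_n$-measurable. Put
$$p_n=\mathbb E[\mu\mid\mathcal F_n],\qquad M_n=\alpha+b+n+1,\qquad e_n=\frac{1-p_n}{M_n}.$$
The posterior is a Beta distribution with second moment $p_n(p_n+e_n)$. So for every $x>0$,
$$\mathbb E[\ell(x)\mid\mathcal F_n]\ge\sqrt{p_n(p_n+e_n)}-p_n\ge\frac{e_n}2-\frac{e_n^2}{8p_n}.$$
We have $e_n\le1/M_n$ and $\mathbb Ee_n=\frac b{(\alpha+b)M_n}$. Jensen's inequality gives $\mathbb E[1/p_n]\le b+1$. Hence
$$\mathbb E[\ell(\Delta_{n+1});S_n\ge1,N>n]\ge\frac b{2(\alpha+b)M_n}-\frac{\mathbb P(S_n=0)+\mathbb P(N\le n)}{2M_n}-\frac{b+1}{8M_n^2}.\tag{12}$$

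*The algorithm cannot stop early.* The random variable inside the expectation in (1) is nonnegative and at least $\mu^2T/4-\mu N$. By Markov's inequality,
$$\mathbb P\big(N\le\mu T/8\mid\mu\big)\le\min\Big(1,\frac{8\ln T}{\mu^2T}\Big)\le\frac1\mu\sqrt{\frac{8\ln T}T}.$$
If $N\le n$, then either $N\le\mu T/8$ or $\mu<8n/T$. Therefore
$$\mathbb P(N\le n)\le(b+1)\Big(\frac{8n}T+\sqrt{\frac{8\ln T}T}\Big).\tag{13}$$

*Summation.* Sum (12) over $1\le n\le m=\lfloor T/b\rfloor$. The left sides add up to at most $\mathbb E_\pi\mathcal R^+(T)$. The negative terms add up to $O(1)$, for the following reasons.

- We have $\sum_n\mathbb P(S_n=0)\le\mathbb E[1/\mu]\le b+1$, and $M_n\ge b+1$.
- By (13), $\sum_{n\le m}\mathbb P(N\le n)/M_n\le(b+1)\big(8/b+(1+\ln T)\sqrt{8\ln T/T}\big)=O(1)$.
- We have $\sum_nM_n^{-2}\le1/(b+1)$.

For the positive terms,
$$\sum_{n\le m}\frac1{M_n}\ge\ln\frac{T/b}{(\alpha+3)b}=2\Psi(T)-\ln(\alpha+3).$$
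The last expression is at most $b$, so multiplying it by $b/(\alpha+b)$ lowers it by at most $\alpha$. This proves the lemma. ∎

At any horizon with $\sup_\mu\mathcal R(T)>\ln T$, the regret already exceeds $\Psi(T)+\frac12\ln T$, which is more than either part of Theorem 3 needs. We may therefore assume the hypothesis of Lemma 11 at the horizons used below.

**Part (a).** Take $\alpha=2$ and use $Q\ge0$.

**Part (b).** Fix $\epsilon\in(0,\frac12)$. Apply Lemma 10 with $K=1$, $\gamma=1-\epsilon$ and $z$ large. It gives $T_j\to\infty$ and $\mu_j\to0$ with
$$D(\mu_j,T_j)\ge(1-\epsilon)\sqrt{\ln T_j},\qquad \ln T_j\sim2\ln(1/\mu_j).$$
By Lemma 8 and the definitions of $W$ and $V$, every mean $\mu\le\mu_j$ and horizon $T\ge T_j$ satisfy
$$Q(T)\ge D(\mu,T)\ge(\mu/\mu_j)^2D(\mu_j,T_j).\tag{14}$$

Set $\alpha=\epsilon^{-3}$. Choose $b_j$ with $\alpha/(\alpha+b_j)=\mu_j/(1+\epsilon)$, and let $T_j'=e^{b_j}$. Then $2\ln\ln T_j'\sim\ln T_j$, and $T_j'\ge T_j$ for large $j$.

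The variance of $\mathrm{Beta}(\alpha,b_j)$ is at most $1/\alpha$ times its squared mean. By Chebyshev's inequality, it gives probability at least $1-\epsilon$ to the interval $[\frac{1-\epsilon}{1+\epsilon}\mu_j,\mu_j]$. Lemma 11 and (14) now yield
$$\sup_\mu\mathcal R(T_j')-\Psi(T_j')\ge\Big(\frac{(1-\epsilon)^4}{(1+\epsilon)^2}-o(1)\Big)\sqrt{2\ln\ln T_j'}.$$
Let $j\to\infty$ and then $\epsilon\to0$. ∎

## E Proof of Theorem 4

**Lemma 12.** For $\eta\in[0,1]$, let $\Gamma_\eta=\sum_{k:\delta_k>\eta\mu}\mu/\delta_k$. With any schedule, SE-MAB satisfies
$$\mathcal R^+(T)\le\eta\mu^2T+O(KL^2+\Gamma_\eta L),$$
with a universal constant.

**Proof:** We may assume $\mu>0$. Put $Z=\mu s$. Since $s\le\tau'$, and each sample succeeds with probability at most $\mu$,
$$\mathbb EZ^3\le6,\qquad\mathbb P(Z\le x)\le Kx.\tag{15}$$

Condition on the search period, which fixes all phase boundaries. Consider one phase, and drop the subscript $j$ from its parameters. Let $t$ be the length of the part of the phase inside $[0,T]$. Charge each sample $r/2$, the reciprocal of its wait. This is at least its true cost.

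Let $\rho$ be $\mu^2t/4$, minus the sum of the means of the arms sampled in this part, plus the charges. Then $\mathcal R^+(T)$ is at most the expected sum of $\rho$ over the phases. The phase contains at most $n=BAs^2/2$ samples, so always
$$\rho\le(\mu^2+B^2)As^2/4.\tag{16}$$

*Phases with $A<Z$.* Here $B<\mu$, so $\rho\le Z^2A/2$. Since $A_{j+1}\ge2A_j$, these phases together contribute at most $Z^3$.

*Phases with $A\ge Z$.* Here $\mu\le B$ and $nB\le A^3/2$, and (16) gives $\rho\le A^3/2$. Give each arm a fresh reward sequence for the phase. For an arm of mean $p$, let $S_i$ be the sum of the first $i$ entries. Call the phase *good* if every arm satisfies
$$|\sqrt{S_i}-\sqrt{ip}|\le w\qquad\text{for all }i\le n.$$

This is automatic if $p=0$. For $p>0$, let $h=\lfloor1/p\rfloor$ and apply (5) with $x=w-1$ at $i=h,2h,\dots,\lceil n/h\rceil h$. There are at most $2np+1\le A^3+1$ such points. Between consecutive multiples of $h$, the sum $S_i$ is monotone and $\sqrt{ip}$ changes by at most $1$. So the phase fails to be good with probability at most $2K(A^3+1)A^{-7}\le2A^{-3}$. This event contributes at most $1$ to the expectation of $\rho$.

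In a good phase, every index is at least the mean of its arm, so $r\ge\mu$. If arm $k$ is chosen after $i\ge1$ earlier samples in the phase, then
$$\sqrt\mu\le\sqrt r\le\sqrt{\mu[k]}+\frac{2w}{\sqrt i}.\tag{17}$$
Expand $\rho$ as in (1), with waits in place of gaps. There are four contributions.

- **The losses $\ell$.** We have $\ell(2/r)\le r/2\le B/2$. By (17), also $\ell(2/r)\le2(\sqrt r-\sqrt\mu)^2\le8w^2/i$. Use the first bound for $i\le1/B$ and the second otherwise. The total over all arms is at most $K\big(1+8w^2(1+\ln_+(nB))\big)=O(K\ln^2A)$.

- **Arms with $\delta_k>\eta\mu$.** By (17), $\delta_k\le4w\sqrt{\mu/i}$. Arm $k$ is therefore sampled at most $1+16w^2\mu/\delta_k^2$ times. These arms contribute $O(\Gamma_\eta\ln A)$.

- **Arms with $\delta_k\le\eta\mu$.** For all $x>0$, the AM–GM inequality gives $\mu\le\mu^2x+\ell(x)$. A sample with wait $x$ thus has $\delta_k\le\eta\mu^2x+\ell(x)$. These arms contribute at most $\eta\mu^2t+O(K\ln^2A)$.

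- **The unfinished wait.** It lasts at most $2/\mu$ and contributes at most $1/2$.

The conditional expectation of $\rho$ is therefore at most $\eta\mu^2t+O(K\ln^2A+\Gamma_\eta\ln A)$.

*Summing over phases.* Since $\ln A_j$ doubles in each phase, the sum of the $O(\cdot)$ terms has the order of its last term. Let $J$ be the last phase begun by time $T$. Either $J=0$, or $A_{J-1}\le T/s^2=\mu^2T/Z^2$. In both cases,
$$\ln A_J\le2L+4\ln_+(1/Z).$$
By (15), $\mathbb E\ln_+^2(1/Z)=O(\ln^2(2K))$ and $\mathbb EZ^3\le6$. Averaging over the search period proves the lemma. ∎

Below we use $\mathcal R\le Q+\mathcal R^+$, and $\Gamma_\eta\le K/\eta$ for $\eta>0$.

**Part (a).** The search takes at most $\sqrt{KT}$ samples, each of cost $\sqrt{K/T}$. Since $\mathbb E\tau\le K/\mu$, we get $Q(T)\le K+\mu\sqrt{KT}/4$.

Let $\eta=(1-c)/12$, so that $(1-c)P^\star(T)=3\eta\mu^2T$. We have $\mu\sqrt{KT}/4\le\eta\mu^2T+K/\eta$. Writing $x=\mu^2T$, Lemma 12 gives
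$$F(c,T)\le\sup_{x\ge0}\Big\{O\Big(\frac K\eta\ln^2(2K+x)\Big)-\eta x\Big\}=O\Big(\frac K\eta\ln^2\frac{2K}\eta\Big).$$

**Part (b).** Let $z=\ln\frac1{1-c}$. Fix $z'>z$, and set $\eta=(e^{-z}-e^{-z'})/12$. In this part, constants may depend on $K$, $c$ and $z'$, but not on $T$ or the means.

Lemma 12 gives $\mathcal R^+(T)\le2\eta\mu^2T+O(1)$. Also $aK^2\mu\Lambda\le\eta\mu^2T+O(\Lambda^2/T)$. Lemma 6(ii), applied with $z'$, then yields
$$F(c,T)\le\Big(\frac2a+\frac{aK^2G(z')}4\Big)\Lambda+O(1).$$
Here $\Lambda\sim\sqrt{(\ln T)/2}$. As $z'\downarrow z$, the bracket tends to $\sqrt2K\kappa(c)$. This proves (b).

**Part (c).** Lemma 6(i) gives
$$Q(T)\le K\sqrt{2\ln(1/\mu)}+K\sqrt{2+2\ln(2K)}.$$
Apply Lemma 12 once with $\eta=0$ and once with $\eta=\min\{1,\sqrt{KL/(\mu^2T)}\}$, and take the smaller bound. ∎

## F Proof of Theorem 5

For parts (a) and (b), let $z=\ln\frac1{1-c}$, so that $G(z)=\kappa(c)^2$. By Lemma 8, for every $\mu\in[0,1]$,
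$$F(c,T)\ge D(\mu,T)-e^{-z}\frac{\mu^2T}4-1.\tag{18}$$

**Part (a).** Combine (18) with Lemma 10, and let $\gamma\uparrow K\kappa(c)$.

**Part (b).** Let $U=\sqrt{\ln\bar T}$. The instance with all means zero shows that $F(c,\bar T)\ge H(\bar T)$. So the claim holds if $H(\bar T)>K\kappa(c)U/6$.

Otherwise, Lemma 9 applies with $\epsilon=1/3$ and $y=K\kappa(c)/2$. Together with (18), it gives a horizon $T\in[\bar T^{1/9},\bar T^{4/9}]$ with
$$F(c,T)\ge\Big(\frac{K\kappa(c)}2-o(1)\Big)\frac U3-1 .$$

**Part (c).** Fix $\gamma'<K$, and choose $z$ with $\gamma'<K\sqrt{G(z)}$. By Lemmas 8 and 10, there are arbitrarily large $T$ with
$$e^{-z}\frac{\mu_T^2T}4+\gamma'\sqrt{\ln T}-1\le\gamma\sqrt{2\ln(1/\mu_T)}+\Phi(\mu_T^2T).$$
Here $\mu_T^2T=\theta^2\sqrt{\ln T}$ and $2\ln(1/\mu_T)\sim\ln T$. Dividing by $\sqrt{\ln T}$ and letting $T\to\infty$ gives $\gamma\ge\gamma'$. Since $\gamma'<K$ was arbitrary, $\gamma\ge K$. ∎
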